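# An Explicit VC-Theorem for Rational Functions and Polynomial Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X\subseteq[-1,1]^n$ be finite and let $d=\binom{n+k}{n}$. Chattopadhyay, Klivans and Kothari gave a deterministic construction of $\epsilon$-approximations on $X$ for Boolean classes that are uniformly approximated by low-weight polynomials of degree $k$. We extend their theorem to rational functions with arbitrary coefficients, and we remove its factor $\log|X|$ in the error.

We then treat the class of all degree $k$ polynomial threshold functions, which has VC-dimension $d$. We construct an $\epsilon$-approximation of size $(nk/\epsilon)^{O(n)}$ using $(nk/\epsilon)^{\tilde O(n)}$ arithmetic operations per point, up to a factor polynomial in the input precision. The algorithm of Chazelle and Matoušek uses $(d/\epsilon)^{O(d)}$. In every fixed dimension we obtain size $O(d/\epsilon^n)$ in time polynomial in $d$. In the plane this matches the bound $O(d/\epsilon^2)$ of the VC-Theorem.

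Our main tool is a reweighting of $X$ under which a single low-dimensional space contains an approximate inverse of every low-degree polynomial without zeros on $X$.

## 1 Introduction

The VC-Theorem says that one small random sample estimates the bias of all functions in a class simultaneously. Write $\mathcal U_X$ for the uniform distribution on a finite set $X$. A subset $Y\subseteq X$ is an *$\epsilon$-approximation* for a class $\mathcal C$ of $\{-1,1\}$-valued functions if every $c\in\mathcal C$ satisfies
$$\Big|\Pr_{\mathcal U_Y}[c=1]-\Pr_{\mathcal U_X}[c=1]\Big|\le\epsilon .$$

**Theorem 1.1** (VC-Theorem [VC71, LLS01])**.** *If $\mathcal C$ has VC-dimension $d$, then $O(d/\epsilon^2)$ random points of $X$ form an $\epsilon$-approximation with probability at least $1/2$.*

We study how quickly such a set can be found without randomness. The general algorithm, due to Chazelle and Matoušek [CM96], takes time $(d/\epsilon)^{O(d)}|X|$. Chattopadhyay, Klivans and Kothari avoided the exponential dependence on the VC-dimension under an analytic hypothesis.

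**Theorem 1.2** ([CKK12])**.** *Suppose each $c\in\mathcal C$ is within $\delta$, everywhere on $X\subseteq[-1,1]^n$, of a degree $k$ polynomial of weight (sum of absolute values of coefficients) at most $W$. For $\epsilon=\Omega(W\sqrt{k\log n/|X|})$, an $(\epsilon+\delta\log|X|)$-approximation of size $\mathsf{poly}(W,k,\log n,1/\epsilon)$ can be found deterministically in time $\mathsf{poly}(W,n^k,1/\epsilon)\cdot|X|$.*

This hypothesis excludes the basic geometric classes. Halfspaces, ellipsoids and other polynomial threshold functions (PTFs) jump across their boundaries, and $X$ may have points arbitrarily close to a boundary on both sides. The authors of [CKK12] ask whether halfspaces admit a polynomial-time construction.

For PTFs of growing degree we know of no earlier deterministic construction that is subexponential in the VC-dimension, even in the plane. The algorithms for polynomial partitions [AMS13] and for low-crossing matchings in [CsM22] are randomized. Recent subexponential algorithms for functions of halfspaces [APS26, EH27] concern learning from random examples.

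### 1.1 Our Contributions

From now on $k\ge1$ and $d=\binom{n+k}{n}\le(n+1)^k$. The points of $X\subseteq[-1,1]^n$ have coordinates that are multiples of $2^{-B}$, with $B\ge1$. All algorithms are deterministic, and time means bit operations unless we say otherwise.

**Theorem 1.3** ($\epsilon$-Approximation for Functions Approximated by Rational Functions)**.** *Suppose that for each $c\in\mathcal C$ there are real polynomials $P$ of degree at most $k$ and $Q$ of degree at most $\ell$ such that $Q\neq0$ and $|c-P/Q|\le\delta$ at every point of $X$. For every $\epsilon\in(0,1)$, an $(\epsilon+\delta)$-approximation for $\mathcal C$ of size at most*
$$\frac d\epsilon\cdot\Big(1+\frac\ell\epsilon\Big)^{O(n)}$$
*can be found in time $\mathsf{poly}(d,B,1/\epsilon)\cdot(1+\ell/\epsilon)^{O(n)}\cdot|X|$. The algorithm is given only $X,k,\ell$ and $\epsilon$.*

**Remark 1.1.** *For $\ell=0$, the weight, the factor $\log|X|$ and the lower bound on $\epsilon$ all disappear from Theorem 1.2. If a weight bound is available, the size can also be made $O(W^2\log d/\epsilon^2)$ (Corollary 4.2). This case needs only classical linear algebra, and it works for real inputs in the arithmetic model. The new ideas are needed for $\ell\ge1$, where each concept has its own unknown denominator.*

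Rational functions approximate thresholds well. Moreover, the exponent $n$ in Theorem 1.3 can be replaced by the algebraic dimension of $X$.

**Corollary 1.4.** *Suppose $X$ lies in an algebraic subset of $\mathbb C^n$ whose irreducible components have dimension at most $m$, where $1\le m\le n$, and have degrees summing to $\Delta$. Without knowing this subset, one can find an $\epsilon$-approximation for degree $k$ PTFs of size at most $S=\Delta^2(dB\log(2\Delta)/\epsilon)^{O(m)}$ in time $\mathsf{poly}(S)\cdot|X|$.*

Taking $m=n$ and $\Delta=1$ gives time $(dB/\epsilon)^{O(n)}|X|$ for every $X$. Taking $k=1$ answers the halfspace question of [CKK12] for inputs on varieties of bounded dimension and polynomial degree.

### 1.2 Our Contributions: Threshold Functions

A function within $\delta<1$ of a polynomial is the sign of that polynomial. The next two results therefore cover every class in Theorem 1.2, with no $\delta$ in the error. Their size bounds do not depend on $B$.

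**Theorem 1.5.** *Let $n\ge2$. For every $X$, an $\epsilon$-approximation for all degree $k$ PTFs of size $(nk/\epsilon)^{O(n)}$ can be found with*
$$(nk/\epsilon)^{O(n\log^3n)}\cdot\mathsf{poly}(B)\cdot|X|$$
*arithmetic operations. It can also be found with $(nk/\epsilon)^{O(n^2)}\cdot\mathsf{poly}(B)\cdot|X|$ bit operations.*

For fixed $k\ge2$ and $\epsilon\ge1/\mathsf{poly}(n)$, the arithmetic cost per point falls from $2^{\tilde O(n^k)}$ in [CM96] to $2^{\tilde O(n)}\mathsf{poly}(B)$. For fixed $n$ it falls from exponential to polynomial in $d$, and we can then make the size linear in $d$.

**Theorem 1.6.** *Fix $n\ge2$. An $\epsilon$-approximation for all degree $k$ PTFs of size $O(d/\epsilon^n)$ can be found in time $\mathsf{poly}(d,B,1/\epsilon)\cdot|X|$.*

The dependence of the size on $d$ is optimal, as a shattered set shows. For $n=2$ the size is that of Theorem 1.1.

We do not settle the halfspace question for general $X$. When $n$ grows, our sets are larger than those of [CM96]. Also, the bounds that are exponential in $n$ say nothing about subsets of the Boolean cube.

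### 1.3 Our Approach

The averages of all functions in a low-dimensional linear space can be preserved by Carathéodory's argument. Rational functions with varying denominators lie in no such space, so we build a space that sandwiches them.

For large $K$, the multiples of any fixed $Q$ fill almost all the dimensions of the space of degree $K$ polynomials. We reweight $X$ so that every point carries about the same share of that space. The statement about most dimensions then becomes a statement about most points, and it yields a multiple of $Q$ that is close to a fixed function independent of $Q$. The same count shows that few points of $X$ are near any low-degree hypersurface, in the geometry defined by the weights. This gives Theorem 1.5.

The reweighting is the radial isotropic position of Barthe and Forster [Bar98, For02]. See [HM13, DKT21] for algorithms and decompositions, and [CTC26] for a recent use in finding centerpoints deterministically. Our dimension count is a multivariate form of one used for Christoffel–Darboux kernels [Sim09].

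For Theorem 1.6 we use the reweighting to derandomize the algorithm of Agarwal, Matoušek and Sharir [AMS13] for Guth–Katz partitions [GK15]. We then halve along low-crossing matchings, following [MWW93].

## 2 Preliminaries

We may assume that $1/\epsilon$ is an integer. Note that $\log|X|=O(nB)$. The four lemmas of this section are standard, and Appendix A proves them in the forms we need.

### 2.1 Polynomials on a Finite Set

**Definition 2.1** (Hilbert Function)**.** *For finite $G\subseteq\mathbb R^n$, let $V_j(G)$ be the space of functions on $G$ given by polynomials of degree at most $j$. Put $h_G(j)=\dim V_j(G)$, which is at most $D_j:=\binom{n+j}{n}$.*

A monomial basis of $V_j(X)$ can be found in time $\mathsf{poly}(n,j,h_X(j),B)\cdot|X|$. Indeed, a basis of $V_{j-1}(X)$ and its products with the $n$ variables span $V_j(X)$, and their Gram matrix identifies an independent subfamily.

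### 2.2 Reweighting and Rounding

Vectors $(v_x)_{x\in G}$ in $\mathbb R^r$ are *evenly covered* if there is a nonempty list of bases, drawn from them, in which every index $x$ occurs equally often. For positive weights $w_x$, put
$$M=\sum_{x\in G}w_xv_xv_x^T,\qquad \kappa(x)=v_x^TM^{-1}v_x,\qquad \lambda_x=w_x\kappa(x).$$
The numbers $\lambda_x$ sum to $r$, so $\pi(x)=\lambda_x/r$ is a distribution on $G$.

**Lemma 2.2** (Reweighting)**.** *Let $v_x\in\mathbb Z^r$ be evenly covered, with $b$-bit entries, and let $1/\eta$ be a positive integer. In time $\mathsf{poly}(r,b,1/\eta,\log|G|)\cdot|G|$ one can find weights for which $\pi$ is within total variation distance $\eta$ of $\mathcal U_G$. The weights are squares of rationals and have $\mathsf{poly}(b,1/\eta,\log|G|)$ bits.*

**Lemma 2.3** (Rounding, after [BF81])**.** *Let $\mathbb F$ be a space of functions on $X$ that contains the constants and is spanned by $m$ given functions with $b$-bit integer values. In time $\mathsf{poly}(m,b,1/\epsilon,\log|X|)\cdot|X|$ one can find $Y\subseteq X$ with $|Y|\le m/\epsilon$ and a distribution $\nu$ on $X$ such that:*

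1. *$\mathbb E_\nu f=\mathbb E_{\mathcal U_X}f$ for all $f\in\mathbb F$;*
2. *$\nu$ is within total variation distance $\epsilon/2$ of $\mathcal U_Y$.*

### 2.3 Threshold Functions and Cells

A degree $k$ PTF equals $1$ where some polynomial of degree at most $k$ is nonnegative, and $-1$ elsewhere.

**Lemma 2.4** (Margin)**.** *Let $L=\lceil(d+1)(kB+\log_2d)\rceil$. For every degree $k$ PTF $c$ there is a polynomial $p$ of degree at most $k$, with coefficients at most $2^L$ in absolute value, such that $1\le c(x)p(x)\le2^L$ on $X$.*

Consequently there is $b_0=\mathsf{poly}(d,B)$ such that moving each point by less than $2^{-b_0}$ changes no sign of any of these polynomials. After such a move, it suffices to approximate the signs of polynomials that vanish at none of the moved points.

A set is in *$K$-general position* if, for each $j\le K$, no nonzero polynomial of degree at most $j$ vanishes at $D_j$ of its points.

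**Lemma 2.5** (Perturbation)**.** *Any $N$ points of $X$ can be put in $K$-general position by moving each less than $2^{-b_0}$, in time $\mathsf{poly}(N,(K+1)^n,B,b_0)$. The new coordinates are dyadic rationals.*

A *cell* of a polynomial $g$ is a connected component of $\{z\in\mathbb R^n:g(z)\ne0\}$. We use three published facts.

**Fact 2.6.** *Let $n\ge2$ and let $g\ne0$ have degree at most $\Delta$, where $\Delta\ge1$.*

1. *[War68] The polynomial $g$ has at most $(C_0\Delta)^n$ cells, for an absolute constant $C_0$.*
2. *[BB12] For fixed $n$, the zero set of a nonzero polynomial of degree at most $k$ meets $O(k\Delta^{n-1})$ cells of $g$.*
3. *If $g$ and two points are given by rationals with $b$ bits, one can decide whether the points share a cell with $(2\Delta)^{O(n^2)}\mathsf{poly}(b)$ bit operations [BPR06], or with $(n^{\log n}\Delta)^{O(n\log^2n)}$ arithmetic operations [BR14].*

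Part 2 is Theorem 1.1 of [BB12] when $2k\le\Delta$, and follows from Part 1 otherwise. Part 3 applies the cited roadmap algorithms to the hypersurface $y\,g(z)=1$ in $\mathbb R^{n+1}$.

## 3 Constructing Approximate Inverses on Arbitrary Domains

This section constructs one function $\omega$ such that, for every $Q$, the reciprocal $1/Q$ is well approximated by $\omega$ times a piecewise polynomial.

**Theorem 3.1** (Approximate Inverses)**.** *Let $\ell,K$ and $1/\eta$ be positive integers with $K\ge(2\ell/\eta)\min\{n,\log_2(2h_X(K))\}$. In time $\mathsf{poly}(n,K,h_X(K),B)\cdot|X|$ one can compute a partition $X=G_1\cup\dots\cup G_t$ with $t\le h_X(K)$, and a function $\omega$ on $X$ with dyadic values of $\mathsf{poly}(n,K,h_X(K),B)$ bits, having the following property.*

*For every $Q$ of degree at most $\ell$ with no zero on $X$, there are polynomials $R_1,\dots,R_t$ of degree at most $2K-\ell$ such that the function*
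$$e(x)=1-\omega(x)Q(x)R_j(x)\qquad(x\in G_j)$$
*satisfies $0\le e\le1$ on $X$ and $\mathbb E_{\mathcal U_X}e\le3\eta$.*

The proof needs a bound on the growth of Hilbert functions, which we obtain from the classical theory of standard monomials.

**Lemma 3.2** (Slow Growth)**.** *Let $G$ be finite and nonempty, let $K\ge2\ell\ge2$, and put $\sigma=\min\{n,\log_2h_G(K)\}$. Then $h_G(K)-h_G(K-\ell)\le(2\ell\sigma/K)\,h_G(K)$.*

*Proof.* Order monomials by degree and then lexicographically. Call a monomial *standard* if, as a function on $G$, it is not a linear combination of smaller monomials. The standard monomials of degree at most $j$ form a basis of $V_j(G)$.

Multiplying a linear relation by a monomial preserves its largest term, so every divisor of a standard monomial is standard. A monomial involving $s$ variables has at least $2^s$ divisors. Hence a standard monomial of degree at most $K$ involves at most $\sigma$ variables.

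For $1\le j\le K$, consider triples $(x^a,i,u)$ in which $x^a$ is standard of degree exactly $j$ and $1\le u\le a_i$. There are $j\,(h_G(j)-h_G(j-1))$ such triples. Map a triple to $(x^{a'},i)$, where $a'$ is obtained from $a$ by lowering $a_i$ to $u$. Then $x^{a'}$ is standard and involves $x_i$. The map is injective, since raising the $i$th exponent until the degree is $j$ recovers $a$. Therefore
$$j\,\big(h_G(j)-h_G(j-1)\big)\le\sigma\,h_G(j).$$
Divide by $j$ and sum over $K-\ell<j\le K$, where $j\ge K/2$. □

*Proof of Theorem 3.1.* **The partition.** Let $\phi(x)$ list the values at $x$ of a monomial basis of $V_K(X)$, multiplied by $2^{KB}$. This is a nonzero integer vector.

Process the points in turn, maintaining a sequence of blocks. Put $x$ in the first block whose vectors do not span $\phi(x)$, and open a new last block if there is none. Each block stays linearly independent, and the span of each block contains the span of the next. In particular, the correct block can be found by binary search.

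Let $G_1,\dots,G_t$ be the unions of blocks of equal size, so $t\le h_X(K)$. Fix one part $G$, made of blocks of size $r$. These blocks have the same span, so $r=h_G(K)$. Keep $r$ coordinates of $\phi$ that form a basis of $V_K(G)$, and call the resulting vectors $v_x\in\mathbb Z^r$. Every block is a basis, so these vectors are evenly covered.

**The function $\omega$.** Apply Lemma 2.2 on $G$ to obtain $w$, $\kappa$ and $\pi$. Round $1/\kappa(x)$ down to a dyadic number $\omega(x)$ with
$$1-\eta\le\omega(x)\kappa(x)\le1 .$$
All of this takes the stated time, since $1/\eta\le K$.

**The inverse of $Q$.** Give $V_K(G)$ the inner product $\langle f,g\rangle=\sum_{x\in G}w_xf(x)g(x)$. The coordinates of $M^{-1/2}v_x$ form an orthonormal basis. Hence *every* orthonormal basis $q_1,\dots,q_r$ satisfies $\sum_iq_i(x)^2=\kappa(x)$.

Since $Q$ has no zero on $G$, the subspace $Q\cdot V_{K-\ell}(G)$ has dimension $r'=h_G(K-\ell)$. By Lemma 3.2, $r'\ge(1-\eta)r$. Choose the orthonormal basis so that $q_i=Qs_i$ for $i\le r'$, with $\deg s_i\le K-\ell$. Set
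$$R=Q\sum_{i\le r'}s_i^2,\qquad\kappa'=QR=\sum_{i\le r'}q_i^2 .$$
Then $\deg R\le2K-\ell$ and $0\le\kappa'\le\kappa$ on $G$. Also,
$$\mathbb E_\pi\Big[1-\frac{\kappa'}\kappa\Big]=\frac1r\sum_{x\in G}w_x\sum_{i>r'}q_i(x)^2=\frac{r-r'}r\le\eta .$$
The function $1-\kappa'/\kappa$ takes values in $[0,1]$, so its mean under $\mathcal U_G$ is at most $2\eta$. Finally, $e=1-(\omega\kappa)(\kappa'/\kappa)$ lies in $[0,1]$ and is at most $1-\kappa'/\kappa+\eta$. Its mean on each part is thus at most $3\eta$. □

## 4 $\epsilon$-Approximation from Approximate Inverses

We now prove Theorem 1.3 in a form that adapts to the Hilbert function of $X$.

### 4.1 Algorithm

> **Algorithm 1.** Input: $X,k,\ell,\epsilon$.
>
> 1. Find the least integer $K\ge0$ with $K\ge(12\ell/\epsilon)\min\{n,\log_2(2h_X(K))\}$.
> 2. If $\ell=0$, let $\mathbb F=V_k(X)$.
> 3. Otherwise apply Theorem 3.1 with $\eta=\epsilon/6$. Let $\mathbb F$ be spanned by the constant $1$ and the functions $\mathbf 1_{G_j}\cdot\omega\cdot\mu$, where $j\le t$ and $\mu$ ranges over a monomial basis of $V_{2K+k}(X)$.
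> 4. Scale the spanning functions to be integral, apply Lemma 2.3, and return $Y$.

**Theorem 4.1.** *Let $\mathcal C$ be as in Theorem 1.3 and put $H=h_X(2K+k)$. Algorithm 1 returns an $(\epsilon+\delta)$-approximation for $\mathcal C$ in time $\mathsf{poly}(n,k,K,H,B,1/\epsilon)\cdot|X|$. Its size is at most $(1+h_X(K)H)/\epsilon$, and at most $h_X(k)/\epsilon$ if $\ell=0$.*

*Proof.* The size and time follow from Theorem 3.1 and Lemma 2.3.

Fix $c\in\mathcal C$ and its approximator $f=P/Q$. Take $e$ from Theorem 3.1, or $e=0$ if $\ell=0$, and put $g=f\cdot(1-e)$. Both $g$ and $e$ belong to $\mathbb F$. This is clear for $\ell=0$. For $\ell\ge1$ it holds because $g=\omega PR_j$ and $1-e=\omega QR_j$ on $G_j$.

Since $c-g=(c-f)(1-e)+ce$, we have
$$|c-g|\le\delta+e\quad\text{at every point of }X.$$
The distribution $\nu$ of Lemma 2.3 preserves the means of $g$ and $e$. Therefore
$$|\mathbb E_\nu c-\mathbb E_{\mathcal U_X}c|\le2\delta+2\,\mathbb E_{\mathcal U_X}e\le2\delta+\epsilon .$$
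The probabilities of $c=1$ under $\nu$ and $\mathcal U_X$ thus differ by at most $\delta+\epsilon/2$. Passing from $\nu$ to $\mathcal U_Y$ adds at most $\epsilon/2$. □

*Proof of Theorem 1.3.* For $\ell=0$, use $K=0$ and $H\le d$. For $\ell\ge1$ we have $K\le12n\ell/\epsilon$. Hence $h_X(K)\le D_{2K}\le(3+6K/n)^n=(1+\ell/\epsilon)^{O(n)}$, and $H\le d\cdot D_{2K}$. □

### 4.2 Applications

**Corollary 4.2** (Low Weight)**.** *Under the approximation hypothesis of Theorem 1.2, with $W\ge1$, an $(\epsilon+\delta)$-approximation of size $O(\min\{d/\epsilon,\ W^2\log d/\epsilon^2\})$ can be found in time $\mathsf{poly}(d,B,1/\epsilon)\cdot|X|$.*

*Proof.* The first bound is Theorem 1.3, so assume $W\le d$. Apply Lemma 2.3 to $V_k(X)$ with accuracy $\epsilon/\lceil W\rceil$. The mean of each monomial changes by at most $\epsilon/W$.

Next, halve repeatedly as in [CKK12]. On $N$ points one can find in polynomial time a coloring whose signed sum against each of the $d$ monomials, including $1$, is $O(\sqrt{N\log d})$ [Siv02]. Keeping the smaller color class changes each mean by $O(\sqrt{\log d/N})$. These errors grow geometrically, so we reach $O(W^2\log d/\epsilon^2)$ points with a further change of at most $\epsilon/W$. The mean of each $c\in\mathcal C$ has then changed by at most $2\epsilon+2\delta$. □

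*Proof of Corollary 1.4.* We use a Newman-type approximation of the sign function [New64]. Let $a=\lceil\log_3(6/\epsilon)\rceil$ and
$$A(y)=\prod_{j=0}^L(2^j+y)^a,\qquad \Psi(y)=\frac{A(y)-A(-y)}{A(y)+A(-y)} .$$
For $1\le y\le2^L$, every ratio $|2^j-y|/(2^j+y)$ is at most $1$, and one of them is at most $1/3$. So $|A(-y)|\le3^{-a}A(y)$. The denominator of $\Psi$ is therefore nonzero, and $|\Psi(y)-1|\le3^{1-a}\le\epsilon/2$.

Since $\Psi$ is odd, $\Psi(p(x))$ is within $\epsilon/2$ of $c$ on $X$, where $p$ comes from Lemma 2.4. Its numerator and denominator have degree at most $k'=k(L+1)a=\mathsf{poly}(d,B,1/\epsilon)$.

Run Algorithm 1 with both degrees equal to $k'$ and accuracy $\epsilon/2$. On an irreducible variety of dimension $m'$ and degree $\Delta'$, the polynomials of degree at most $j$ span at most $\Delta'\binom{j+m'}{m'}$ dimensions [Cha89]. Thus $h_X(j)\le\Delta(j+1)^m$. Step 1 therefore stops at some $K\le\mathsf{poly}(k',m,\log(2\Delta),1/\epsilon)$, and Theorem 4.1 gives the stated bounds. □

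## 5 $\epsilon$-Approximation for Polynomial Threshold Functions

The size in Corollary 1.4 depends on $B$ because $\Psi$ must handle every scale of $|p|$. To remove this dependence, we use the weights to split $X$ into classes, of which any one PTF cuts only a small fraction by mass.

*Proof of Theorem 1.5.* Put $\eta=\epsilon/12$, $K=nk/\eta$ and $D=D_K$. If $|X|\le D/\eta$, return $X$. Otherwise discard fewer than $D$ points, at a cost of $\eta$ in the error, and split the rest into blocks of size $D$. Apply Lemma 2.5 to each block, and continue to call the result $X$.

**The embedding.** Let $\phi(z)$ list all $D$ monomials of degree at most $K$, scaled by one power of $2$ so as to be integral on $X$. Each block gives a basis of $\mathbb R^D$, so Lemma 2.2 applies with accuracy $\eta$. For every $z\in\mathbb R^n$ define
$$\kappa(z)=\phi(z)^TM^{-1}\phi(z)>0,\qquad u_z=\frac{M^{-1/2}\phi(z)}{\sqrt{\kappa(z)}} .$$
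The $u_z$ are unit vectors, and $\sum_{x\in X}\pi(x)u_xu_x^T=I/D$.

**Few points are near a hypersurface.** Let $p\ne0$ have degree at most $k$. Call $x\in X$ *near $p$* if $\langle u_x,u_z\rangle^2\ge1/4$ for some real zero $z$ of $p$.

Let $\Pi$ be the orthogonal projection onto the span of $\{u_z:p(z)=0\}$. The coefficient vectors of the multiples $ps$ with $\deg s\le K-k$ form a space of dimension $D_{K-k}$. This space is orthogonal to $\phi(z)$ whenever $p(z)=0$. Hence
$$\mathbb E_\pi\|\Pi u_x\|^2=\frac{\operatorname{rank}\Pi}D\le1-\frac{D_{K-k}}{D_K}\le1-\Big(1-\frac kK\Big)^n\le\eta .$$
A point near $p$ has $\|\Pi u_x\|^2\ge1/4$. These points therefore have mass at most $4\eta$ under $\pi$, and at most $5\eta$ under $\mathcal U_X$.

**The classes.** Greedily choose a maximal set of *centers* in $X$ with pairwise $\langle u_a,u_{a'}\rangle^2\le3/4$. Assign each $x\in X$ to a center $a$ with $\langle u_x,u_a\rangle^2>3/4$. The condition $\langle u_z,u_a\rangle^2>3/4$ is equivalent to $g_a(z)>0$, where
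$$g_a(z)=\big(\phi(z)^TM^{-1}\phi(a)\big)^2-\tfrac34\kappa(z)\kappa(a).$$
This polynomial has rational coefficients and degree at most $2K$. Put two points in the same *class* if they have the same center $a$ and lie in the same cell of $g_a$.

**Counting the classes.** Suppose there are $T\ge2$ centers. Their vectors have pairwise angles at least $30^\circ$, so a random hyperplane through the origin separates a given pair with probability at least $1/6$. By a union bound, some $\lceil12\ln T\rceil$ hyperplanes avoid all these vectors and separate all pairs.

The side of a hyperplane on which $u_z$ lies is the sign of a polynomial in $z$ of degree at most $K$. The centers thus lie in distinct cells of the product of these polynomials, and Fact 2.6(1) gives
$$T\le\big(C_0K\lceil12\ln T\rceil\big)^n .$$
For $y=T^{1/n}$ this implies $y=O(nK\sqrt y)$, so $T=(nK)^{O(n)}$. Each $g_a$ has at most $(2C_0K)^n$ cells. Since $K\ge n$, there are $K^{O(n)}$ classes.

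**The approximation.** Apply Lemma 2.3 to the indicators of the classes. The output $Y$ has size $K^{O(n)}/\epsilon=(nk/\epsilon)^{O(n)}$.

Let $p$ have degree at most $k$ and no zero on $X$. Suppose it takes both signs on a class with center $a$. Cells are connected, so $p$ has a zero $z$ with $g_a(z)>0$. For every $x$ in the class, the lines through $u_x$ and $u_z$ are both within $30^\circ$ of the line through $u_a$. Hence $\langle u_x,u_z\rangle^2\ge1/4$, and the entire class is near $p$.

The classes cut by $p$ therefore have total mass at most $5\eta$. Since $\nu$ preserves the mass of each class, it preserves $\Pr[p>0]$ up to $5\eta$. The total error is at most $\eta+5\eta+\epsilon/2=\epsilon$.

**Running time.** To classify a point, compare it with the centers and with one representative of each existing class. This makes $K^{O(n)}$ calls to Fact 2.6(3), on numbers with $K^{O(n)}\mathsf{poly}(B)$ bits. All other steps take time $K^{O(n)}\mathsf{poly}(B)|X|$. The two bounds of Fact 2.6(3) give the two bounds of the theorem. □

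## 6 Linear Size in Fixed Dimension

In this section $n\ge2$ is fixed, and constants may depend on it. Apply Theorem 1.5 with error $\epsilon/2$, obtaining $N_0=\mathsf{poly}(k/\epsilon)$ points. Put them in $N_0$-general position by Lemma 2.5, and call the result $X_0$. To prove Theorem 1.6, it remains to shrink $X_0$ in polynomial time.

The only random step in the partitioning algorithm of [AMS13] finds a polynomial that splits many sets at once. We replace it using Lemma 2.2 and the fourth moment method [Ber97].

**Lemma 6.1** (Splitting)**.** *Let $A_1,\dots,A_s\subseteq X_0$ be disjoint sets of the same size $a\ge2(n+1)$. In polynomial time one can find a nonzero polynomial $q$ of degree $O(s^{1/n})$, with $O(s)$ zeros in $X_0$, that splits at least $s/192$ of the sets. Here $q$ splits $A_j$ if it is positive on at least $a/384$ points of $A_j$ and negative on at least $a/384$.*

*Proof.* Let $K$ be least with $D_K\ge2s$, and let $G=\bigcup_jA_j$. Then $K=O(s^{1/n})$ and $D_K\le2(n+1)s\le|G|$. General position gives the bound on the number of zeros. It also shows that, in a cyclic ordering of $G$, the degree $K$ monomial vectors of any $D_K$ consecutive points form a basis. So Lemma 2.2 applies. With $\eta=1/|G|$ it gives $\lambda_x\le2\rho$ for all $x$, where $\rho=D_K/|G|$.

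The orthogonal projection of $\mathbb R^G$ onto
$$U=\{(\sqrt{w_x}\,q(x))_{x\in G}:\deg q\le K\}$$
has diagonal entries $\lambda_x$. Let $\Pi_0$ project onto the vectors of $U$ that sum to zero on each $A_j$. This matrix is rational. Its diagonal entries are at most $2\rho$, and its trace is at least $D_K-s\ge\rho|G|/2$.

Let $\xi\in\{-1,1\}^G$ be 4-wise independent and unbiased, drawn from a sample space of polynomial size [ABI86]. Put $v=\Pi_0\xi/\sqrt\rho$. Then $\mathbb E\,v_x^2=\Pi_0(x,x)/\rho$ and $\mathbb E\,v_x^4\le3(\mathbb E\,v_x^2)^2\le12$. So some $\xi$ satisfies
$$\frac1{|G|}\sum_{x\in G}\Big(v_x^2-\frac{v_x^4}{48}\Big)\ge\frac14 .\tag{1}$$

Fix this $\xi$ and an index $j$. Let $m_i$ be the mean of $|v|^i$ on $A_j$. Let $\beta_j$ be the smaller of the fractions of $A_j$ on which $v>0$ and $v<0$. The positive and negative parts of $v$ both have mean $m_1/2$ on $A_j$, so Cauchy–Schwarz gives $m_1^2\le4\beta_jm_2$. Hölder's inequality gives $m_2^3\le m_1^2m_4$. Thus
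$$\beta_j\ge\frac{m_2^2}{4m_4}\ge\frac1{48}\Big(m_2-\frac{m_4}{48}\Big),$$
where the last step is $(m_2-m_4/24)^2\ge0$. The resulting bound on $\beta_j$ also holds if $v$ vanishes on $A_j$.

By (1), the average of the $\beta_j$ is at least $1/192$. Each is at most $1/2$, so at least $s/192$ of them are at least $1/384$. The polynomial defining $v\in U$ has the same signs as $v$. We find a suitable one by trying every $\xi$. □

**Lemma 6.2** (Partitioning)**.** *Let $Z\subseteq X_0$ have $N>\tau\ge4(n+1)$ points. In polynomial time one can find a nonzero polynomial $g$ of degree $O((N/\tau)^{1/n})$ that vanishes at $O(N/\tau)$ points of $Z$ and has at most $\tau$ points of $Z$ in each cell.*

*Proof.* We follow the phases of [AMS13]. Maintain disjoint groups of points, starting from the single group $Z$ and the bound $T=N$. Put $\alpha=384/385$. At the start of a phase each group has at most $T$ points, and a group is *large* if it has more than $\alpha T$.

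While large groups remain, take $\lceil\alpha T\rceil$ points from each and apply Lemma 6.1. Discard the zeros of $q$. If the chosen subset of a group is split, divide that group according to the sign of $q$. Each piece has at most $T-\alpha T/384=\alpha T$ points.

The number of large groups starts at $O(N/T)$ and shrinks by a factor of $191/192$ or better at each step. The phase therefore uses total degree $O((N/T)^{1/n})$ and discards $O(N/T)$ points. Replace $T$ by $\alpha T$, and stop when $T\le\tau$.

Let $g$ be the product of all the polynomials used. Points of different groups are separated by the sign of a factor, so each cell of $g$ meets at most one group. Summing the geometric series over the phases gives the other two bounds. □

*Proof of Theorem 1.6.* Let $Z\subseteq X_0$ have $N$ points, and apply Lemma 6.2. By Fact 2.6(1), the number of cells of $g$ plus its number of zeros in $Z$ is $O(N/\tau)$. Choose the constant $\tau$ so that this is at most $N/2$. Pair up points within each cell, which leaves at most $N/2$ points unpaired.

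Let $p$ have degree at most $k$ and no zero on $X_0$. If $p$ has opposite signs on a pair, then it vanishes somewhere in the cell of that pair. By Fact 2.6(2), this happens for $O(kN^{1-1/n})$ pairs.

Repeat on the unpaired points until at most $\tau$ remain, and pair those arbitrarily, leaving out at most one. Since $n\ge2$, the total number of pairs separated by $p$ is still $O(kN^{1-1/n})$. Keeping one point of each pair gives $\lfloor N/2\rfloor$ points and changes $\Pr[p>0]$ by $O(kN^{-1/n})$.

Starting from $X_0$, halve in this way while more than $(Ck/\epsilon)^n$ points remain. The errors grow geometrically and sum to $O(\epsilon/C)$, which is at most $\epsilon/2$ for a large constant $C$. Since $d\ge k^n/n!$, the final size is $O(d/\epsilon^n)$. □

## References

[ABI86] N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.

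[AMS13] P. K. Agarwal, J. Matoušek, and M. Sharir. On range searching with semialgebraic sets II. *SIAM J. Comput.*, 2013.

[APS26] J. Alman, S. Patel, and R. A. Servedio. Learning functions of halfspaces. arXiv:2603.08700.

[Bar98] F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 1998.

[BB12] S. Barone and S. Basu. Refined bounds on the number of connected components of sign conditions on a variety. *Discrete Comput. Geom.*, 2012.

[Ber97] B. Berger. The fourth moment method. *SIAM J. Comput.*, 1997.

[BF81] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 1981.

[BPR06] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, Chapters 15–16. Springer, second edition, 2006.

[BR14] S. Basu and M.-F. Roy. Divide and conquer roadmap for algebraic sets. *Discrete Comput. Geom.*, 2014.

[Cha89] M. Chardin. Une majoration de la fonction de Hilbert et ses conséquences pour l'interpolation algébrique. *Bull. Soc. Math. France*, 1989.

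[CKK12] E. Chattopadhyay, A. Klivans, and P. Kothari. An explicit VC-theorem for low-degree polynomials. ECCC Report 127, 2012.

[CM96] B. Chazelle and J. Matoušek. On linear-time deterministic algorithms for optimization problems in fixed dimension. *J. Algorithms*, 1996.

[CsM22] M. Csikós and N. H. Mustafa. Algorithms for discrepancy, matchings, and approximations: fast, simple, and practical. arXiv:2209.01147.

[CTC26] Centerpoints, Tverberg partitions and colorful choices via Forster decomposition. arXiv:2612.19446.

[DKT21] I. Diakonikolas, D. M. Kane, and C. Tzamos. Forster decomposition and learning halfspaces with noise. In *NeurIPS*, 2021.

[EH27] H. Esfandiari and M. Hajiaghayi. Subexponential-time agnostic learning of halfspace compositions. arXiv:2612.42369.

[For02] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 2002.

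[GK15] L. Guth and N. H. Katz. On the Erdős distinct distances problem in the plane. *Ann. of Math.*, 2015.

[HM13] M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. In *COLT*, 2013.

[LLS01] Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. Syst. Sci.*, 2001.

[MWW93] J. Matoušek, E. Welzl, and L. Wernisch. Discrepancy and approximations for bounded VC-dimension. *Combinatorica*, 1993.

[New64] D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 1964.

[Sim09] B. Simon. Weak convergence of CD kernels and applications. *Duke Math. J.*, 2009.

[Siv02] D. Sivakumar. Algorithmic derandomization via complexity theory. In *STOC*, 2002.

[VC71] V. N. Vapnik and A. Y. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.

[War68] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.

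## A Proofs of the Standard Lemmas

*Proof of Lemma 2.2.* Put $\rho=r/|G|$ and $\Phi=\ln\det M-\rho\sum_x\ln w_x$. A basis $E$ in the covering list has a nonzero integer determinant, so $\det M\ge\prod_{x\in E}w_x$. Averaging logarithms over the list gives $\Phi\ge0$. Start with all weights equal to $1$, where Hadamard's inequality gives $\Phi\le r\ln(4^b|G|)$.

Define $\theta$ by $1-\theta=(1-\eta/4)^2$, so that $\eta/4\le\theta\le\eta/2$. Let $S=\{x:\lambda_x>\rho\}$. If $\sum_{x\in S}(\lambda_x-\rho)\le\eta r$, we are done. Otherwise multiply the weights on $S$ by $1-\theta$.

This multiplies $\det M$ by $\det(I-\theta A)$, where $A=\sum_{x\in S}w_xM^{-1/2}v_xv_x^TM^{-1/2}$. We have $0\preceq A\preceq I$ and $\operatorname{tr}A=\sum_{x\in S}\lambda_x$. So $\Phi$ changes by at most
$$-\theta\sum_{x\in S}\lambda_x+\rho|S|(\theta+\theta^2)\le-\theta\eta r+\theta^2r\le-\eta^2r/8 .$$
There are thus at most $8\eta^{-2}\ln(4^b|G|)$ rounds. Every weight is a power of $1-\theta$ with at most this exponent, which bounds the bit lengths. □

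*Proof of Lemma 2.3.* Let $s=m/\epsilon$. If $s\ge|X|$, return $X$ and $\mathcal U_X$. Otherwise let $\psi(x)\in\mathbb Z^m$ list the spanning functions, and start with $z_x=s/|X|$ for all $x$.

Add the points one at a time to an active set. Whenever the active vectors $\psi(x)$ become dependent, move $z$ along the dependency until some coordinate reaches $0$ or $1$, and deactivate all such coordinates. This restores independence and preserves $\sum_xz_x\psi(x)$. It also preserves $\sum_xz_x=s$, since $\mathbb F$ contains the constants.

After each step, the active values solve a linear system with independent integer columns. Its right side is $s/|X|$ times the sum of the processed vectors, minus the sum of those fixed at $1$. Their bit lengths are therefore $\mathsf{poly}(m,b,\log|X|)$.

At the end, put $\nu=z/s$. At most $m$ coordinates of $z$ are fractional. Round them to $0$ or $1$, keeping the total equal to $s$, and let $Y$ be the support. The distance between $\nu$ and $\mathcal U_Y$ is at most $m/(2s)=\epsilon/2$. □

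*Proof of Lemma 2.4.* Let $\phi(x)\in\mathbb Z^h$ list a monomial basis of $V_k(X)$ multiplied by $A=2^{kB}$, where $h\le d$. The polyhedron $\{v:c(x)\langle v,\phi(x)\rangle\ge1\text{ for all }x\in X\}$ is nonempty: add a small positive constant to a polynomial defining $c$, and rescale. The vectors $\phi(x)$ span $\mathbb R^h$, so it has a vertex $v$. Cramer's rule gives $|v_i|\le h!A^h$. The coefficients of $p=\langle v,\phi\rangle$ and its values on $X$ are therefore at most $(dA)^{d+1}\le2^L$ in absolute value. □

*Proof of Lemma 2.5.* Move the $i$th point by $t\gamma_i$, where
$$\gamma_i=\big(i,\ i^{K+1},\ \dots,\ i^{(K+1)^{n-1}}\big).$$
Fix $j\le K$ and any $D_j$ of the points. The determinant of the monomials of degree at most $j$ at the moved points is a polynomial in $t$. Its top coefficient is the corresponding determinant at the points $\gamma_i$. Distinct monomials become distinct powers of $i$, so that determinant is nonzero by Descartes' rule of signs.

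After clearing denominators, all these polynomials in $t$ have integer coefficients with $\mathsf{poly}(N,(K+1)^n,B)$ bits. Cauchy's root bound now gives $b=\mathsf{poly}(N,(K+1)^n,B,b_0)$ such that $t=2^{-b}$ is a root of none of them and moves every point by less than $2^{-b_0}$. □
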